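# GAUSSIAN–POISSON LIMITS OF LIKELIHOOD RATIO TESTS IN NONPARAMETRIC ADMIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio test of a known density against its contamination by an unknown member of a nonparametric class, when the Fisher information may be infinite. For a separable class, the statistic converges in law as soon as the score process, under any divergent normalization, has a tight and uniformly nondegenerate limit. No moment or envelope condition is added. The limit of the statistic is twice the supremum of a Gaussian–Poisson log-likelihood. Convergence of the scores is also necessary for the likelihood process to have a tight limit. If no limiting score is centred Gaussian, the result holds for any number of contaminating components, bounded or not. For classes of monotone density ratios, an explicit integral condition implies tightness of the statistic, and all its limit laws are identified. This condition is necessary for tightness when the class is closed under truncation.

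**Résumé.** Nous étudions le test du rapport de vraisemblance d'une densité connue contre une contamination non paramétrique, sans supposer l'information de Fisher finie. Pour une classe séparable, la statistique converge vers une fonctionnelle gaussienne et poissonnienne dès que les scores, pour une normalisation divergente quelconque, ont une limite tendue et uniformément non dégénérée. Pour des rapports de densités monotones, une condition intégrale assure la tension de la statistique. Elle est nécessaire si la classe est stable par troncature.

Mathematics Subject Classification. 62G10, 62G20, 60F17.

Keywords and phrases. Mixture models, likelihood ratio test, infinite Fisher information, infinitely divisible processes, monotone densities.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with a common density $g$ with respect to a measure $\mu$. Let $f_0$ be a known density, $P_0$ its law, and $\mathcal F$ a class of densities. In the admixture model $g=(1-\lambda)f_0+\lambda f$, with $\lambda\in[0,1]$ and $f\in\mathcal F$, the likelihood ratio statistic for $H_0:g=f_0$ is

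$$T_n=2\sup_{\lambda\in[0,1],\,f\in\mathcal F}\ \sum_{i=1}^n\log\Big\{1+\lambda\Big(\frac{f}{f_0}(X_i)-1\Big)\Big\}.$$

We write $T_n^{(p)}$ for the same statistic when $f$ is a mixture of at most $p$ members of $\mathcal F$. The value $p=\infty$ allows any finite number of members, which gives the statistic of nonparametric maximum likelihood over the mixing distribution.

Pons [14, Theorem 2.2] obtains for $T_n$ the limit $\sup Z_+^2$, where $Z$ is the Gaussian limit of the standardized scores, together with the limit of the estimated proportion. Limits of this form for general mixtures are due to Gassiat [6], Liu and Shao [12], and Azaïs, Gassiat and Mercadier [2]. The version of Zhang and Volgushev [16, Theorem 2.4] requires the standardized scores to be a Donsker class with a square integrable envelope. These Gaussian limits leave out common models in which $f/f_0$ has an infinite variance, such as the contamination of $N(0,1)$ by $N(0,\sigma^2)$ with $\sigma^2>2$. Li, Chen and Marriott [11] avoid the difficulty by changing the statistic. The closest work on $T_n$ itself is that of Battey, McCullagh and Xiang [3]. For one specified $f$ whose density ratio is attracted to a stable law, they find the limit of $P_0(T_n>0)$. In the Cauchy case they also find the limit law given $T_n>0$, and they extend it to contaminants with equivalent tails. For a simple alternative, infinitely divisible limits of log-likelihoods belong to the theory of Le Cam [10]; see [5] for sparse mixtures.

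Here the theorem of [14] is extended to classes whose score process has an arbitrary tight, uniformly nondegenerate limit. The normalization may depend on the contaminant, so one class may contain different tail indices and different rates. Gaussian limits are a special case, and the new content is the non-Gaussian case. Section 2 gives this theorem, its converse for the likelihood process, and its extension to $T_n^{(p)}$. Section 3 treats classes of monotone density ratios, which may be discontinuous and need not be ordered among themselves. For instance, let $f_0$ be uniform and let $\mathcal F$ consist of all densities for which $x^{1-\gamma}f(x)$ is nonincreasing, with $0<\gamma\le1$. Then $T_n$ converges in law if $\gamma<1/2$ and tends to infinity if $\gamma\ge1/2$.

## 2. Admixture models without moment conditions

Write $\mathcal F=\{f_{n,\theta};\theta\in\Theta\}$. The set $\Theta$ is fixed, but the labelling and the class may depend on $n$, and $n$ may run through a subsequence. In this section $\Theta$ is countable. This is the usual separability convention: $T_n$ is unchanged when a class is replaced by a subclass that is sequentially dense for pointwise convergence.

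For constants $a_n(\theta)>0$ and for $c\ge0$, put

$$s_{n,\theta}=\frac{f_{n,\theta}/f_0-1}{a_n(\theta)},\qquad S_n(\theta)=\sum_{i=1}^n s_{n,\theta}(X_i),\qquad l_n(\theta,c)=\sum_{i=1}^n\log\{1+c\,s_{n,\theta}(X_i)\},$$

with $\log x=-\infty$ for $x\le 0$. The local parameter is $c=\lambda a_n(\theta)$. The function $l_n(\theta,\cdot)$ is concave and vanishes at zero, and

$$s_{n,\theta}\ge-1/a_n(\theta),\qquad \mathbb E_0s_{n,\theta}(X_1)\le0,\qquad T_n=2\sup_\theta\sup_{0\le c\le a_n(\theta)}l_n(\theta,c).\tag{2.1}$$

Limits are taken under $H_0$. Weak convergence in $\ell^\infty$ is understood as in [15], and a process need only be finite and bounded on events whose probability tends to one. The conditions are:

**B1:** $a_n(\theta)\to\infty$ for every $\theta$.

**B2:** $S_n$ converges weakly in $\ell^\infty(\Theta)$ to a tight limit $S$.

**B3:** $\inf_\theta\mathbb E\min(1,|S(\theta)|)>0$.

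**Remark 1.** Suppose that the functions $u_f=f/f_0-1$ are centred and square integrable, and that $\{u_f/\|u_f\|_{L_2(P_0)};f\ne f_0\}$ is a Donsker class. Then B1–B3 hold with $a_n(f)=n^{1/2}\|u_f\|_{L_2(P_0)}$. In general, B3 excludes normalizations so large that the scores disappear.

**Remark 2.** Under B2 there is a totally bounded semimetric $\rho$ on $\Theta$ for which $S_n$ is asymptotically equicontinuous in probability [15, Section 1.5]. Let $\bar\Theta$ be the compact completion of $(\Theta,\rho)$. Then $S$ is a random element of the separable Banach space $C(\bar\Theta)$, whose norm is denoted by $\|\cdot\|$.

We use three known results.

**(F1)** (Montgomery-Smith [13].) For i.i.d. random vectors $V_i$ in a finite-dimensional normed space and $j\le n$,

$$P(\|V_1+\dots+V_j\|>10t)\le3P(\|V_1+\dots+V_n\|>t).$$

By monotone convergence, this also holds for a supremum over countably many coordinates.

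**(F2)** ([9, Chapter 15], with Taylor's formula.) Let $V_{n1},\dots,V_{nn}$ be i.i.d. in $\mathbb R^q$, with a sum that converges in law. The limit is infinitely divisible, with a triplet $(b,A,\nu)$. For every bounded $C^2$ function $h$ with $h(0)=0$,

$$n\mathbb Eh(V_{n1})\to\langle b,\nabla h(0)\rangle+\tfrac12\operatorname{tr}\{A\nabla^2h(0)\}+\int\{h(x)-\langle x,\nabla h(0)\rangle1_{\{|x|\le1\}}\}\,\nu(dx).$$

**(F3)** (Lévy–Itô decomposition, [1, Chapter 3].) An infinitely divisible variable in a separable Banach space can be realized so that, for $\delta=1,1/2,1/3,\dots$,

$$S=W+\sum_{\|\xi_k\|>\delta}\xi_k-d_\delta+\eta_\delta,\qquad d_\delta=d_1+\int_{\delta<\|x\|\le1}x\,\nu(dx).\tag{2.2}$$

Here $W$ is centred Gaussian and $d_1$ is a constant vector. The $\xi_k$ are the points of a Poisson process independent of $W$, whose intensity $\nu$ is finite outside each neighbourhood of zero. Finally, $\|\eta_\delta\|\to0$ a.s. as $\delta\to0$.

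In $C(\bar\Theta)$ we write $\Sigma(\theta)=\operatorname{Var}W(\theta)$, which is a continuous function of $\theta$.

### 2.1. Nonlinear functions of the scores

The first lemma replaces the moment conditions. It is a uniform version of Raikov's classical principle that sums control sums of squares.

**Lemma 2.1.** *For every countable class $\mathcal H$ of real measurable functions and every $t>0$,*

$$P_0\Big(\sup_{h\in\mathcal H}\Big\{\sum_ih^2(X_i)\Big\}^{1/2}>40t\Big)\le32\,P_0\Big(\sup_{h\in\mathcal H}\Big|\sum_ih(X_i)\Big|>t\Big).$$

*Proof.* We may assume that $\mathcal H$ is finite. Call the left and right probabilities $p_1$ and $p_2$. Let $\varepsilon_i$ be independent random signs, and let $p_3$ be the probability that $\max_h|\sum_i\varepsilon_ih(X_i)|>20t$.

Given the signs, this sum is the difference of two sums of at most $n$ i.i.d. terms. Hence $p_3\le6p_2$ by (F1).

Given a sample in the left event, choose $h$ with $\sum_ih^2(X_i)>(40t)^2$. The fourth moment of $\sum_i\varepsilon_ih(X_i)$ is at most three times its squared variance. By the Paley–Zygmund inequality, its modulus exceeds $20t$ with probability at least $3/16$. Hence $3p_1/16\le p_3\le6p_2$. $\square$

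**Lemma 2.2.** *Let $s_{n,\theta}$ be arbitrary real measurable functions whose sums satisfy B2. Then $S$ is infinitely divisible in $C(\bar\Theta)$. Let $\Phi\in C^2(\mathbb R)$, with $\Phi(0)=0$, and let $L<\infty$. Jointly with $S_n$, the process $\sum_i\Phi(c\,s_{n,\theta}(X_i))$ converges weakly in $\ell^\infty(\Theta\times[0,L])$ to*

$$\Phi'(0)\,cS(\theta)+\tfrac12\Phi''(0)\,c^2\Sigma(\theta)+\sum_k\{\Phi(c\xi_k(\theta))-\Phi'(0)\,c\xi_k(\theta)\}.\tag{2.3}$$

*Almost surely, this limit extends continuously to $\bar\Theta\times[0,L]$.*

*Proof.* Fix an integer $j$. By (F1), applied to the increments, the sum of the first $[n/j]$ terms of $S_n$ is asymptotically $\rho$-equicontinuous. By (F2), the logarithms of its finite-dimensional characteristic functions converge to those of $S$ divided by $j$. It therefore converges to a $j$th convolution root of $S$ in $C(\bar\Theta)$. So $S$ is infinitely divisible and (2.2) applies.

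After subtracting a linear function, we may assume that $\Phi'(0)=0$. Let $v_\theta=(s_{n,\theta}(X_i))_{i\le n}$, and let $|\cdot|$ be the Euclidean norm. Lemma 2.1, applied to the $s_{n,\theta}$ and to their differences, gives for every $\varepsilon>0$

$$\sup_\theta|v_\theta|=O_p(1),\qquad\lim_{\delta\to0}\limsup_nP_0\Big(\sup_{\rho(\theta,\theta')<\delta}|v_\theta-v_{\theta'}|>\varepsilon\Big)=0.\tag{2.4}$$

If $|v|,|v'|\le M$ and $|\Phi''|\le C_M$ on $[-M,M]$, then

$$\Big|\sum_i\Phi(v_i)-\sum_i\Phi(v_i')\Big|\le C_M\sum_i(|v_i|+|v_i'|)\,|v_i-v_i'|\le2MC_M|v-v'|.$$

Take $v=cv_\theta$ and $v'=c'v_{\theta'}$. By (2.4), the process is asymptotically equicontinuous for the semimetric $\rho(\theta,\theta')+|c-c'|$.

Next, apply (F2) to the vectors $(s_{n,\theta_j}(X_i))_{j\le q}$ and to

$$h(x)=\exp\Big\{\mathrm i\sum_{j\le q}\big(t_jx_j+t_j'\Phi(c_jx_j)\big)\Big\}-1.$$

The joint characteristic function $(1+\mathbb E_0h)^n$ converges to the exponential of the limit in (F2). The Hessian term of that limit is

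$$-\tfrac12\operatorname{Var}\sum_jt_jW(\theta_j)+\tfrac{\mathrm i}2\Phi''(0)\sum_jt_j'c_j^2\Sigma(\theta_j).$$

By the exponential formula for Poisson processes, the other two terms form the characteristic exponent of $\big(S(\theta_j)-W(\theta_j),\sum_k\Phi(c_j\xi_k(\theta_j))\big)_{j\le q}$. This identifies the finite-dimensional limits.

For each $\theta$, the expression (2.3) is a.s. continuous in $c$, since $\sum_k\xi_k^2(\theta)<\infty$. It is thus determined by countably many values, and it inherits the uniform continuity of the weak limit. $\square$

### 2.2. The test and the estimated proportions

Let $\psi(x)=x-\log(1+x)$, a nonnegative and strictly convex function. With the notation of (2.2), define

$$l(\theta,c)=cS(\theta)-\tfrac12c^2\Sigma(\theta)-\sum_k\psi(c\xi_k(\theta)).\tag{2.5}$$

Thus $e^{l}$ is the Doléans-Dade exponential, at time one, of the Lévy process associated with $cS(\theta)$. It is well defined by the next lemma.

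**Lemma 2.3.** *Under B1 and B2, the measure $\nu$ is carried by the nonnegative functions, and $m(\theta)=-\mathbb ES(\theta)$ is finite and nonnegative on $\bar\Theta$. As $\delta\to0$, the nonnegative functions $d_\delta$ increase to*

$$d(\theta)=m(\theta)+\int x(\theta)\,\nu(dx)\in[0,\infty].$$

*Moreover, $d(\theta)=0$ if and only if $S(\theta)$ is centred Gaussian, possibly zero. If B3 also holds, then $\Sigma+d>0$ on $\bar\Theta$.*

*Proof.* Let $\theta\in\Theta$. By (2.1), B1 and (F2), the Lévy measure of $S(\theta)$ does not charge the negative half-line. Since $\Theta$ is countable and dense, $\nu$ is carried by the nonnegative functions.

Take bounded $C^2$ functions $h_M$ with $h_M(x)=x$ on $[-1,M]$ and $0\le h_M(x)\le x$ for $x\ge0$. By (2.1), $n\mathbb E_0h_M(s_{n,\theta}(X_1))\le0$ for large $n$. Apply (F2) and let $M\to\infty$ to obtain $\mathbb ES(\theta)\le0$. By (2.2), this reads

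$$m(\theta)=d_1(\theta)-\int_{\|x\|>1}x(\theta)\,\nu(dx)\ge0.$$

The inequality extends to $\bar\Theta$ by Fatou's lemma and the continuity of $d_1$. The formula for $d$ follows by monotone convergence.

The equality $d(\theta)=0$ means that $S(\theta)$ has mean zero and no Lévy measure. Finally, $\mathbb E\min(1,|S(\theta)|)$ is continuous on $\bar\Theta$, so B3 excludes $\Sigma(\theta)=d(\theta)=0$. $\square$

Let $\widehat c_n(\theta)$ be the smallest maximizer of $l_n(\theta,\cdot)$ on $[0,\infty[$, when it exists. By concavity, the maximum likelihood estimator of the proportion of $f_{n,\theta}$ is $\min\{1,\widehat c_n(\theta)/a_n(\theta)\}$.

**Theorem 2.4.** *(i) Assume B1–B3. Almost surely, every $l(\theta,\cdot)$ has a unique maximizer $\widehat c(\theta)$, and*

$$T=2\sup_{\theta\in\Theta,\ c\ge0}\Big\{cS(\theta)-\tfrac12c^2\Sigma(\theta)-\sum_k\psi(c\xi_k(\theta))\Big\}<\infty.$$

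*The triple $(S_n,\widehat c_n,T_n)$ converges weakly to $(S,\widehat c,T)$ in $\ell^\infty(\Theta)^2\times\mathbb R$.*

*(ii) Assume B1 only. If B2 holds, then $l_n$ converges weakly to $l$ in $\ell^\infty(\Theta\times[0,L])$ for every $L$. Conversely, if $l_n(\cdot,c)$ has a tight weak limit in $\ell^\infty(\Theta)$ for one $c>0$, then B2 holds.*

*Proof.* We begin with (ii). Assume B2 and let $\theta_1,\dots,\theta_q$ be a $\delta$-net of $\Theta$. By (2.1),

$$\sup_\theta\max_i\{-s_{n,\theta}(X_i)\}\le\max_ja_n(\theta_j)^{-1}+\sup_{\rho(\theta,\theta')<\delta}|v_\theta-v_{\theta'}|.$$

By B1 and (2.4), with probability tending to one we have $Ls_{n,\theta}(X_i)\ge-1/2$ for all $\theta$ and $i$. Apply Lemma 2.2 to a function $\Phi$ equal to $\log(1+x)$ on $[-1/2,\infty[$. It gives the joint convergence of $(S_n,l_n)$, and a continuous extension of $l$ to $\bar\Theta\times[0,\infty[$.

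For the converse, put $y_{n,\theta}=\log(1+cs_{n,\theta})$ where this is finite, and $y_{n,\theta}=0$ elsewhere. With probability tending to one, for all $\theta$,

$$\sum_iy_{n,\theta}(X_i)=l_n(\theta,c),\qquad\sum_i\{e^{y_{n,\theta}(X_i)}-1\}=cS_n(\theta).$$

Lemma 2.2, applied to the $y_{n,\theta}$ and to $\Phi(y)=e^y-1$, gives B2.

We now prove (i).

*Localization.* In (2.5), discard the terms $\psi(c\xi_k(\theta))$ with $\|\xi_k\|\le\delta$ and use (2.2). This gives

$$l(\theta,c)\le c\,(W+\eta_\delta-d_\delta)(\theta)-\tfrac12c^2\Sigma(\theta)+\sum_{\|\xi_k\|>\delta}\log\{1+c\xi_k(\theta)\}.\tag{2.6}$$

The last sum has finitely many terms. Both sides are therefore continuous, and (2.6) holds on $\bar\Theta$.

The continuous process $W$ vanishes a.s. on a countable dense subset of $\{\Sigma=0\}$, hence on all of that set. Fix an outcome for which this holds and $\|\eta_\delta\|\to0$. Then $l(\theta,c)\to-\infty$ as $c\to\infty$, simultaneously for all $\theta\in\bar\Theta$. If $\Sigma(\theta)>0$, this is immediate from (2.6). If $\Sigma(\theta)=0$, then $W(\theta)=0$ and $d(\theta)>0$, so we may use (2.6) with a $\delta$ such that $\eta_\delta(\theta)<d_\delta(\theta)$.

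By concavity in $c$, the open sets $\{\theta;l(\theta,L)<0\}$ increase with $L$. They cover the compact space $\bar\Theta$, so one of them equals $\bar\Theta$. It follows that $T<\infty$ and that $P(\max_\theta l(\theta,L)<0)\to1$ as $L\to\infty$. By (ii) and the portmanteau theorem,

$$\lim_{L\to\infty}\liminf_nP_0\big(\sup_\theta l_n(\theta,L)<0\big)=1.\tag{2.7}$$

On the event in (2.7), concavity gives $l_n(\theta,c)<0$ for all $\theta$ and all $c\ge L$.

*The statistic.* On that event, $T_n\le T_{n,L}=2\sup_{\Theta\times[0,L]}l_n$. For a finite net $\Theta'$, condition B1 gives $T_n\ge2\sup_{\Theta'\times[0,L]}l_n$ for large $n$. The asymptotic equicontinuity of $l_n$ and (2.7) therefore imply

$$\lim_{L\to\infty}\limsup_nP_0(|T_n-T_{n,L}|>\varepsilon)=0.$$

Moreover, $T_{n,L}$ converges weakly to $2\sup_{\Theta\times[0,L]}l$, which equals $T$ for $L$ large enough.

*The estimator.* The function

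$$c\mapsto l(\theta,c)+\tfrac12c^2\Sigma(\theta)+\sum_{\|\xi_k\|>\delta}\psi(c\xi_k(\theta))$$

is concave for $\theta\in\Theta$, hence for $\theta\in\bar\Theta$. So $l(\theta,\cdot)$ is strictly concave if $\Sigma(\theta)>0$ or if some $\xi_k(\theta)>0$. In the remaining case, (2.6) with $\delta$ small shows that $l(\theta,c)<0$ for all $c>0$. The maximizer is therefore unique for every $\theta\in\bar\Theta$.

By compactness, the maximizer $\min(\widehat c,L)$ on $[0,L]$ is continuous in $\theta$. Again by compactness, moving $c\in[0,L]$ at least $\varepsilon$ away from it lowers $l$ by a positive amount, uniformly in $\theta$. Uniform convergence of functions to $l$ on $\Theta\times[0,L]$ thus implies uniform convergence of their maximizers. The continuous mapping theorem and (2.7) give the convergence of $\widehat c_n$.

All these limits are deduced from that of $(S_n,l_n)$, so they hold jointly. $\square$

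**Remark 3.** In the situation of Remark 1, $\nu=0$, $S=W$ and $\Sigma=1$. Then $\widehat c=W_+$ and $T=\sup W_+^2$. The joint convergence gives

$$\sup_\theta|\widehat c_n(\theta)-S_n(\theta)_+|=o_p(1),\qquad T_n=\sup_\theta S_n(\theta)_+^2+o_p(1),$$

which are the conclusions of [14, Theorem 2.2] and [16, Theorem 2.4]. The converse in (ii) concerns the likelihood process. We do not claim that B2 is necessary for the convergence of its supremum alone.

**Remark 4.** The exponential formula for Poisson processes gives $\mathbb Ee^{l(\theta,c)}=e^{-cm(\theta)}$. If $m(\theta_0)=0$, the alternatives with $f=f_{n,\theta_0}$ and $\lambda=c_0/a_n(\theta_0)$ are therefore contiguous to $H_0$. By Le Cam's third lemma [15, Section 3.10], under B1–B3 the law of $T_n$ along these alternatives converges to $A\mapsto\mathbb E\{e^{l(\theta_0,c_0)}1_{\{T\in A\}}\}$.

### 2.3. Several additional components

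Let $\Pi_p$ be the weakly compact set of probabilities on $\bar\Theta$ with at most $p$ support points. For $p=\infty$, it is the set of all Borel probabilities. Write $x(\pi)=\int x\,d\pi$ for $x\in C(\bar\Theta)$, and $\Sigma(\pi)=\operatorname{Var}W(\pi)$. Let $G=\{\theta\in\bar\Theta;d(\theta)=0\}$ be the set of centred Gaussian directions. Condition B3 is replaced by:

**B3($p$):** no $\pi\in\Pi_p$ carried by $G$ has $\Sigma(\pi)=0$.

**Theorem 2.5.** *Let $1\le p\le\infty$. Under B1, B2 and B3($p$), $T_n^{(p)}$ converges weakly to the finite variable*

$$T^{(p)}=2\sup_{\pi,\ c\ge0}\Big\{cS(\pi)-\tfrac12c^2\Sigma(\pi)-\sum_k\psi(c\xi_k(\pi))\Big\},$$

*where $\pi$ ranges over the elements of $\Pi_p$ with finite support in $\Theta$. If $G$ is empty, B1 and B2 suffice for every $p\le\infty$.*

*Proof.* Let $\Theta_p$ be the countable set of those $\pi=\sum_j\pi_j\delta_{\theta_j}$ that have rational weights. Put

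$$a_n(\pi)=\Big\{\sum_j\frac{\pi_j}{a_n(\theta_j)}\Big\}^{-1},\qquad f_{n,\pi}=a_n(\pi)\sum_j\frac{\pi_j}{a_n(\theta_j)}f_{n,\theta_j}.$$

For each choice of the $\theta_j$, the weights of these mixtures are dense in the simplex. The statistic of the class $\{f_{n,\pi}\}$ is therefore $T_n^{(p)}$. This class satisfies B1, and its normalized scores are $\sum_j\pi_js_{n,\theta_j}$. Its score process is the image of $S_n$ under a bounded linear map. So B2 holds, with Gaussian part $W(\pi)$ and jumps $\xi_k(\pi)$.

It remains to check B3. The function $\mathbb E\min(1,|S(\pi)|)$ is continuous on the compact set $\Pi_p$. Suppose that it vanishes at $\pi$. By uniqueness of the Lévy–Khintchine representation, $\Sigma(\pi)=0$ and $x(\pi)=0$ for $\nu$-almost every $x$. Then (2.2) gives $d_\delta(\pi)=d_1(\pi)=0$ for every $\delta$. Since $0\le d_\delta\uparrow d$, the measure $\pi$ is carried by $G$, contrary to B3($p$). Theorem 2.4 now applies. $\square$

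Because the jumps are nonnegative, only Gaussian scores can cancel each other in a mixture. Regular and heavy-tailed contaminants combine as follows.

**Corollary 2.6.** *Let $\mathcal F'$ satisfy B1, B2 and B3($p$) with a centred Gaussian limit. Let $\mathcal F''$ satisfy B1–B3 with $\Sigma=0$. For $\mathcal F'\cup\mathcal F''$ and $p<\infty$, the statistic $T_n^{(p)}$ converges weakly to*

$$\max_{0\le j\le p}\{T'^{(j)}+T''^{(p-j)}\},$$

*where the families of limits $(T'^{(j)})_j$ and $(T''^{(j)})_j$ of the two classes are independent, and $T'^{(0)}=T''^{(0)}=0$. For $p=\infty$, the limit is $T'^{(\infty)}+T''^{(\infty)}$.*

*Proof.* The score process is asymptotically tight on the disjoint union $\Theta'\cup\Theta''$. By Lemma 2.2, every subsequential limit has the form (2.2). Its jumps vanish on $\Theta'$ and its Gaussian part vanishes on $\Theta''$. Its two restrictions are therefore independent, which determines its law and proves B2. By Lemma 2.3, $G=\bar\Theta'$, so B3($p$) holds. The function maximized in Theorem 2.5 is the sum of a function of the restriction of $c\pi$ to $\Theta'$ and a function of its restriction to $\Theta''$. $\square$

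**Example 1.** Let $f_0$ be uniform on $]0,1[$ and $f_\gamma(x)=\gamma x^{\gamma-1}$. Let $\gamma\in I'\cup I''$, where $I'\subset\,]1/2,1[$ and $I''\subset\,]0,1/2[$ are compact.

On $I'$ the scores are Lipschitz in $\gamma$ with a square integrable constant, so B2 holds with $a_n=n^{1/2}$ and a Gaussian limit. No mixture of these densities is uniform, so B3($\infty$) holds.

On $I''$ take $a_n(\gamma)=n^{1-\gamma}$ and let $N_n(x)=\#\{i;nX_i\le x\}$. Integration by parts gives

$$S_n(\gamma)=\gamma(1-\gamma)\int_0^n\{N_n(x)-x\}\,x^{\gamma-2}dx.$$

On bounded intervals, $N_n$ converges in total variation to a unit Poisson process $N$. Also $\mathbb E_0|N_n(x)-x|\le\min(2x,x^{1/2})$ for $x\le n$, and this bound is integrable against $w(x)=\sup_{\gamma\in I''}x^{\gamma-2}$. Hence $\{N_n(x)-x\}1_{\{x\le n\}}$ converges in law in $L_1(w)$. It follows that $S_n$ converges in $C(I'')$ to $\int\gamma x^{\gamma-1}\{N(dx)-dx\}$, which is nondegenerate and has no Gaussian part. Corollary 2.6 thus applies for every $p\le\infty$.

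## 3. Admixtures of monotone densities

When the contaminants are discontinuous, the limit of the scores may jump at random indices, and it is then not tight. For monotone density ratios, a limit of the form (2.5) can be obtained without B2.

Let $f_0$ be uniform on $]0,1[$, as for p-values. Let $\mathcal F$ be any fixed nonempty class of nonincreasing, left-continuous densities on $]0,1[$. It need not be countable: $T_n$ is monotone in each observation, hence Lebesgue measurable. Let $F$ be the distribution function of $f$, extended by $1$ to $[1,\infty[$, and put

$$R(t)=\sup_{f\in\mathcal F}\frac{t}{F^2(t)}\int_t^1f^2(x)\,dx,\qquad0<t<1.$$

The only condition for convergence along subsequences will be:

**B′:** $R$ is bounded.

The class is *closed under truncation* if it contains $f1_{]0,t]}/F(t)$ for every $f\in\mathcal F$ and $0<t<1$.

The first step is a self-improvement argument of a type familiar in the theory of regular variation [4, Chapter 2].

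**Lemma 3.1.** *Condition B′ holds if and only if there are $C<\infty$ and $0\le\gamma<1/2$ such that*

$$F(x)\le C(x/t)^\gamma F(t)\qquad\text{for all }f\in\mathcal F\text{ and }0<t\le x.\tag{3.1}$$

*Proof.* Since $f(x)\le F(x)/x$, (3.1) gives $R\le C^2/(1-2\gamma)$.

Conversely, let $\phi(t)=F^2(t)/t$ and $J(t)=\int_t^\infty F^2(x)x^{-2}dx$. Then $\phi\le J$. Integration by parts gives

$$J(t)=\phi(t)+2\int_t^\infty\frac{F(x)}xf(x)\,dx\le\phi(t)+\tfrac12J(t)+2\int_t^\infty f^2.$$

So $J\le C_1\phi$ with $C_1=2+4\sup R$. Hence $J'(t)=-\phi(t)/t\le-J(t)/(C_1t)$, and for $x\ge t$,

$$\phi(x)\le J(x)\le(x/t)^{-1/C_1}J(t)\le C_1(x/t)^{-1/C_1}\phi(t).$$

This is (3.1) with $C=C_1^{1/2}$ and $\gamma=(1-1/C_1)/2$. $\square$

Under B′, let $\mathcal C$ be the set of nonnegative, nondecreasing, concave functions $K$ on $]0,\infty[$ such that $K(1)=1$ and $K(x)\le Cx^\gamma$ for $x\ge1$. It is compact for locally uniform convergence, which on $\mathcal C$ is metrized by the norm $\int|K(x)|e^{-x}dx$. The left derivative $k$ of $K$ satisfies $k(x)\le K(x)/x$. Thus

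$$k(x)\le\max(1,1/x)\quad(x>0),\qquad k(x)\le Cx^{\gamma-1}\quad(x\ge1).\tag{3.2}$$

The rescaled classes

$$\mathcal K_n=\{x\mapsto F(x/n)/F(1/n);\ f\in\mathcal F\}$$

are subsets of $\mathcal C$. Every subsequence therefore has a further subsequence along which $\mathcal K_n$ converges, in Hausdorff distance, to a compact set $\mathcal K$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process $N$, and define

$$S(K)=\lim_{M\to\infty}\Big\{\sum_{\Gamma_i\le M}k(\Gamma_i)-K(M)\Big\},\qquad T(\mathcal K)=2\sup_{K\in\mathcal K,\ c\ge0}\Big\{cS(K)-\sum_i\psi(ck(\Gamma_i))\Big\}.$$

The proof below shows that the first limit exists a.s., uniformly on $\mathcal C$.

**Theorem 3.2.** *(i) Under B′, the sequence $T_n$ is tight. Along every subsequence on which $\mathcal K_n\to\mathcal K$, it converges weakly to the finite variable $T(\mathcal K)$, and all its limit laws arise in this way. The same holds for $T_n^{(p)}$, $p\le\infty$, with $\mathcal K$ replaced by the closure of the set of convex combinations of at most $p$ of its elements.*

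*(ii) Let $\mathcal F$ be closed under truncation. Then $T_n\to\infty$ in probability along every subsequence on which $R(1/n)\to\infty$. For such a class, $T_n$ is tight if and only if B′ holds.*

*Proof of (i).* Put $Y_i=nX_i$ and $N_n(x)=\#\{i;Y_i\le x\}$. For $f\in\mathcal F$, let $K\in\mathcal K_n$ be the corresponding function, and take $a_n=nF(1/n)=n/K(n)\ge n^{1-\gamma}/C$. The normalized scores and the log-likelihood are

$$s_i=k(Y_i)-K(n)/n,\qquad l_n(K,c)=\sum_i\log(1+cs_i).$$

*The observations with $Y_i>M$.* For $y\le n$,

$$\mathbb E_0\sup_{x\le y}|N_n(x)-x|\le6y^{1/2}.$$

For $y\le n/2$ this follows from Doob's inequality for the martingale $\{N_n(x)-x\}/(1-x/n)$. For $y>n/2$, use in addition the symmetry $x\mapsto n-x$.

Let $M\le n$ be a power of two. On $]2^jM,2^{j+1}M]$ the function $k$ is monotone and bounded by $C(2^jM)^{\gamma-1}$. Writing it as the integral of the indicators of its level sets, which are intervals, we get

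$$\Big|\int_{]M,n]}k(x)\{N_n(dx)-dx\}\Big|\le\Delta_{n,M}=2C\sum_{j\ge0}(2^jM)^{\gamma-1}\sup_{x\le\min(2^{j+1}M,\,n)}|N_n(x)-x|.$$

Since $\gamma<1/2$, we have $\mathbb E_0\Delta_{n,M}=O(M^{\gamma-1/2})$ uniformly in $n$. The same argument applies to $N$ on any interval $]M,M']$, and the resulting bound is the tail of an a.s. convergent series. This proves the uniform convergence in the definition of $S(K)$.

With (3.2), we obtain

$$\Big|\sum_{Y_i>M}s_i+K(M)\Big|\le\Delta_{n,M}+CN_n(M)\,n^{\gamma-1},\tag{3.3}$$

$$\sum_{Y_i>M}s_i^2\le2C^2\sum_{Y_i>M}Y_i^{2\gamma-2}+2C^2n^{2\gamma-1}.\tag{3.4}$$

The right sides do not depend on $K$. Their expectations tend to zero when $n\to\infty$ and then $M\to\infty$.

*Localization.* Fix $M$ so that, for large $n$, the right side of (3.3) is at most $1/2$ with probability at least $1-\varepsilon$. On this event, use $\log(1+cs_i)\le cs_i$ for $Y_i>M$, use (3.2) for $Y_i\le M$, and note that $K(M)\ge1$. This gives

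$$l_n(K,c)\le-c/2+N_n(M)\log\{1+c\max(1,1/\min_iY_i)\}.$$

Both $N_n(M)$ and $1/\min_iY_i$ are $O_p(1)$. So there is an $L$ such that, for large $n$ and with probability at least $1-2\varepsilon$, the values $c>L$ do not contribute to $T_n$. All values $c\le L$ are admissible for large $n$, since $a_n\ge n^{1-\gamma}/C$.

The same bound for the Poisson process shows that $T(\mathcal K)<\infty$, and that its supremum can be localized in the same way.

*Reduction to finitely many points.* For a finite configuration $\mathbf y=(y_i)$ in $]0,\infty[$, put

$$H_n(\mathbf y)=\sup_{K\in\mathcal K_n,\ 0\le c\le L}\Big\{\sum_i\log(1+ck(y_i))-cK(M)\Big\},$$

and define $H$ in the same way from $\mathcal K$. Let $\mathbf Y^M$ and $\boldsymbol\Gamma^M$ be the configurations of the $Y_i$ and of the $\Gamma_i$ in $]0,M]$.

For $Y_i>M$, write $\log(1+cs_i)=cs_i-\psi(cs_i)$, and use (3.3), (3.4) and $0\le\psi(x)\le x^2$ for $x\ge-1/2$. For $Y_i\le M$, replacing $s_i$ by $k(Y_i)$ changes each term by $O(n^{\gamma-1})$. It follows that

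$$\sup_{K\in\mathcal K_n,\ c\le L}l_n(K,c)-H_n(\mathbf Y^M)\to0$$

in probability, when $n\to\infty$ and then $M\to\infty$. Likewise, $H(\boldsymbol\Gamma^M)$ converges, as $M\to\infty$, to the supremum defining $T(\mathcal K)/2$ restricted to $c\le L$.

The law of $\mathbf Y^M$ converges in total variation to that of $\boldsymbol\Gamma^M$. Indeed, the binomial count converges to a Poisson count, and given the count the points are uniform. It thus remains to prove that $H_n(\boldsymbol\Gamma^M)\to H(\boldsymbol\Gamma^M)$ a.s., for fixed $M$ and $L$.

*Passage to the limit.* If $K_n\to K$ in $\mathcal C$, concavity gives, for every $y>0$ and $r>1$,

$$k(ry)\le\liminf_nk_n(y)\le\limsup_nk_n(y)\le k(y).$$

Since $\mathcal K_n\to\mathcal K$ and $\mathcal C\times[0,L]$ is compact, every configuration satisfies

$$H(r\mathbf y)\le\liminf_nH_n(\mathbf y)\le\limsup_nH_n(\mathbf y)\le H(\mathbf y).$$

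As $r\downarrow1$, the variable $H(r\boldsymbol\Gamma^M)$ increases to some $H^*\le H(\boldsymbol\Gamma^M)$. The law of $r\boldsymbol\Gamma^M$ converges in total variation to that of $\boldsymbol\Gamma^M$. So $H^*$ and $H(\boldsymbol\Gamma^M)$ have the same law, and they are a.s. equal. This proves the convergence of $T_n$.

Tightness and the description of all limit laws follow by extracting subsequences on which $\mathcal K_n$ converges.

Finally, (3.1) is linear in $F$, so it passes to mixtures. The rescaled class of the mixtures of at most $p$ densities consists of the convex combinations of at most $p$ elements of $\mathcal K_n$. This operation does not increase the Hausdorff distance, which proves the assertion on $T_n^{(p)}$.

*Proof of (ii).* As in Hartigan's argument [8], we exhibit arbitrarily many asymptotically independent scores. Along the subsequence, choose $f_n\in\mathcal F$ such that $r_n=V_n(1)/b_n\to\infty$, where

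$$V_n(t)=\int_{1/n}^tf_n^2,\qquad b_n=nF_n^2(1/n).$$

Fix $q$. For $j=1,\dots,q$, choose $t_{nj}$ such that $V_{nj}=V_n(t_{nj})=b_nr_n^{j/(q+1)}$. The concavity of $V_n$ gives $t_{nj}-1/n\le V_{nj}/V_n(1)$, so $t_{nj}\to0$.

Truncate $f_n$ at $t_{nj}$ and take $a_n(j)=(nV_{nj})^{1/2}/F_n(t_{nj})$. The normalized scores are

$$s_{n,j}=(nV_{nj})^{-1/2}\{f_n1_{]0,t_{nj}]}-F_n(t_{nj})\}.$$

By the Cauchy–Schwarz inequality, $F_n(t_{nj})\le(b_n/n)^{1/2}+(t_{nj}V_{nj})^{1/2}=o(V_{nj}^{1/2})$. So B1 holds.

The centred contribution of $]0,1/n]$ to $S_n(j)$ has $L_1$ norm at most $2(b_n/V_{nj})^{1/2}$, which tends to zero. The remainder is the centred sum of the variables $w_{nj}(X_i)$, where $w_{nj}=(nV_{nj})^{-1/2}f_n1_{]1/n,t_{nj}]}$. Since $f_n(1/n)\le nF_n(1/n)$, we have for $j\le j'$

$$\sup w_{nj}\le(b_n/V_{nj})^{1/2}\to0,\qquad n(\mathbb E_0w_{nj})^2\le t_{nj}\to0,\qquad n\mathbb E_0w_{nj}w_{nj'}=(V_{nj}/V_{nj'})^{1/2}\to1_{\{j=j'\}}.$$

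By Lindeberg's theorem, $(S_n(j))_{j\le q}$ converges to a standard Gaussian vector $Z$. By Theorem 2.4, $T_n$ dominates a statistic that converges to $\max_{j\le q}(Z_j)_+^2$. Since $q$ is arbitrary, $T_n\to\infty$ in probability.

For $1/(n+1)\le t<1/n$, we have $R(t)\le2R(1/(n+1))$. If B′ fails, there is thus a subsequence on which $R(1/n)\to\infty$, and $T_n$ is not tight. Together with (i), this proves the equivalence. $\square$

**Example 2.** For $0<\gamma\le1$, let $\mathcal F$ consist of all densities for which $x^{1-\gamma}f(x)$ is nonincreasing. This class is convex and closed under truncation, and $F(x)/x^\gamma$ is nonincreasing for each of its members.

If $\gamma<1/2$, then (3.1) holds with $C=1$. The sets $\mathcal K_n$ increase with $n$, so they converge to the closure $\mathcal K$ of their union. Hence $T_n$ converges weakly to $T(\mathcal K)$, although every member of $\mathcal F$ has infinite Fisher information.

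If $\gamma\ge1/2$, the density $\gamma x^{\gamma-1}$ shows that $R(1/n)\to\infty$, so $T_n\to\infty$ in probability. The case $\gamma=1$ is the class of all nonincreasing densities, for which related divergent statistics were studied in [7].

**Example 3.** Let $f_0$ be the $N(0,1)$ density. Let the contaminants be $N(0,\sigma^2)$, with $\sigma^2$ in an arbitrary nonempty set whose infimum exceeds $2$. Let $Q$ be the standard normal tail function and $h=-Q'/Q$, so that $x\le h(x)\le x+1$ for $x\ge0$. On the scale of the p-value $t=2Q(x)$, where $x$ is the modulus of the observation, the contaminants have decreasing densities, and

$$F_\sigma(t)=2Q(x/\sigma),\qquad\frac{tF_\sigma'(t)}{F_\sigma(t)}=\frac{h(x/\sigma)}{\sigma h(x)}\to\sigma^{-2}\quad\text{as }t\to0,$$

uniformly in $\sigma$. Together with $F_\sigma(t)\ge t$, this gives (3.1). It also shows that $\mathcal K_n$ converges to the set of functions $y\mapsto y^\gamma$, with $\gamma$ in the closure of the set of values of $\sigma^{-2}$. Therefore $T_n^{(p)}$ converges in law for every $p\le\infty$, even when the variances are unbounded. For unbounded normal means, the statistic diverges already with $p=1$ [8].

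## References

[1] A. Araujo and E. Giné, *The Central Limit Theorem for Real and Banach Valued Random Variables*. Wiley, New York (1980).

[2] J.-M. Azaïs, E. Gassiat and C. Mercadier, The likelihood ratio test for general mixture models with or without structural parameter. *ESAIM: PS* **13** (2009) 301–327.

[3] H. Battey, P. McCullagh and D. Xiang, Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

[4] N.H. Bingham, C.M. Goldie and J.L. Teugels, *Regular Variation*. Cambridge University Press (1987).

[5] M. Ditzhaus and A. Janssen, Detectability of nonparametric signals: higher criticism versus likelihood ratio. arXiv:1709.07264.

[6] E. Gassiat, Likelihood ratio inequalities with applications to various mixtures. *Ann. Inst. H. Poincaré Probab. Statist.* **38** (2002) 897–906.

[7] P. Groeneboom and R. Pyke, Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* **11** (1983) 328–345.

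[8] J.A. Hartigan, A failure of likelihood asymptotics for normal mixtures. In *Proc. of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, volume II (1985) 807–810.

[9] O. Kallenberg, *Foundations of Modern Probability*, second edition. Springer, New York (2002).

[10] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, New York (1986).

[11] P. Li, J. Chen and P. Marriott, Non-finite Fisher information and homogeneity: an EM approach. *Biometrika* **96** (2009) 411–426.

[12] X. Liu and Y. Shao, Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* **31** (2003) 807–832.

[13] S.J. Montgomery-Smith, Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.* **14** (1993) 281–285.

[14] O. Pons, Estimation and tests in finite mixture models of nonparametric densities. *ESAIM: PS* **13** (2009) 276–282.

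[15] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*. Springer, New York (1996).

[16] Y. Zhang and S. Volgushev, On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.
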